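\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}
\usepackage{booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Av}{\mathrm{Av}}

\title{A Vinogradov mean value theorem for graded nilpotent groups and the
number of distinct $k$-decks of words with few runs}
\author{Claude}
\date{Autonomous unpublished manuscript}
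\begin{document}
\maketitle

\begin{abstract}
The $k$-deck of a word lists its subsequences of length $k$ with multiplicity.
By counting independent parameters, Nilforoushan and Parvaresh showed that the
$q$-ary words of length $n$ have $O(n^{E_q(k)})$ distinct $k$-decks, for an
explicit exponent $E_q(k)$ of order $q^k$. Words with fewer than $E_q(k)+1$ runs
are too few to reach this exponent. We prove that, for fixed $q$ and $k$, words
with
\[
  (q-1)\bigl(2+O(1/k)\bigr)E_q(k)
\]
runs already have $n^{E_q(k)-o(1)}$ distinct $k$-decks. For the binary alphabet
this number of runs is optimal within a factor $2+O(1/k)$.

This follows from our main result, a Vinogradov mean value theorem for graded
nilpotent groups of any class. Let such a group have dimension $\Lambda$,
homogeneous dimension $Q$ and weights at most $k$, and let it be generated by a
translation--dilation invariant polynomial map $\Phi$ in $d$ variables. If
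$r\ge2(Q+k\Lambda)$, then every equation
$\Phi(h_1)^{\pm1}\cdots\Phi(h_r)^{\pm1}=g$ has $O(N^{dr-Q+\varepsilon})$
solutions with $h_i\in\{0,\dots,N-1\}^d$. The exponent $dr-Q$ is best possible.
For the nilpotent moment curves of every degree and class, the number of
variables is optimal within a factor $3$.
\end{abstract}

\section{Introduction}

\subsection{The subsequence readout and words with few runs}

In one model of DNA-based storage the decoder never sees the stored word. It
sees only how often each short word occurs in it as a subsequence
\cite{chrisnata,np}. The number of messages that can be stored is then the number
of different readouts.

\begin{definition}[Decks and runs]
Let $W$ be a word over the alphabet $\{a_1,\dots,a_q\}$, and let $W_u$ count the
occurrences of $u$ as a subsequence of $W$. The \emph{$k$-deck} of $W$ is
$(W_u)_{|u|=k}$. A \emph{run} of $W$ is a maximal block of equal consecutive
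letters. We write $D_{q,k}(n)$ for the number of distinct $k$-decks of words of
length $n$, and $D^{(R)}_{q,k}(n)$ for the number that come from words of length
$n$ with at most $R$ runs.
\end{definition}

Let $L_q(j)$ be the number of $q$-ary Lyndon words of length $j$, and put
\[
  \Lambda_q(k)=\sum_{j=1}^kL_q(j),\qquad
  Q_q(k)=\sum_{j=1}^kj\,L_q(j),\qquad E_q(k)=Q_q(k)-1 .
\]
Nilforoushan and Parvaresh \cite{np} proved that $D_{q,k}(n)=O(n^{E_q(k)})$. They
conjectured a matching lower bound, and they built words attaining it for $k=2$
and for $(q,k)=(2,3)$.

We ask how simple the words that attain this exponent can be. A word with $R$
runs is described by its pattern of letters and $R-1$ integers, so
\begin{equation}\label{eq:trivial}
  D^{(R)}_{q,k}(n)=O\!\left(n^{\min\{R-1,\;E_q(k)\}}\right).
\end{equation}
At least $Q_q(k)$ runs are therefore necessary. For binary words we shall see
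that about twice as many are sufficient.

\begin{example}\label{ex:four}
Let $q=k=2$, so that $E_2(2)=3$. At a given length, the $2$-deck of
$W=0^a1^b0^c1^d$ is equivalent to the pair $(W_1,W_{10})=(b+d,\,bc)$. When
$bc\ne0$, the number of such words with a given deck is at most the number of
divisors of $bc$, which is $n^{o(1)}$. Hence $D^{(4)}_{2,2}(n)=n^{3-o(1)}$.
\end{example}

\subsection{Runs as integer variables: the idea}

As the example shows, the question is arithmetic. Each entry of the deck is a
polynomial in the run lengths. To prove that there are many decks, we must prove
that the Diophantine system saying that two words have the same deck has few
solutions. That system has $\Lambda_q(k)$ independent equations, of degrees up to
$k$. We want to count its solutions when the number of variables is only a
constant multiple of the sum $Q_q(k)$ of the degrees.

The classical result of this strength is Vinogradov's mean value theorem, which
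counts the solutions of
\begin{equation}\label{eq:vino}
  h_1^j-h_2^j+h_3^j-\cdots-h_r^j=0\qquad(1\le j\le k).
\end{equation}
Our system shares with \eqref{eq:vino} an invariance under translating and
dilating the variables. It differs in not being additive: decks multiply in a
nilpotent group. So the variables cannot be reordered, and the exponential sums
attached to \eqref{eq:vino} become operators that do not commute. We give an
argument that needs neither reordering nor pointwise values. It works with the
singular values of these operators, and it applies to every graded nilpotent
system with the two invariances.

\subsection{Prior work}

The function $D_{q,k}(n)$ was studied by Chrisnata et al.\ \cite{chrisnata}, by
Lejeune, Rigo and Rosenfeld \cite{lejeune}, who related it to free nilpotent
groups, and in \cite{np}. The number $Q_q(k)$ is the growth degree of the free
nilpotent group \cite{bass,guivarch}, and Grigorchuk \cite{grigorchuk} carried
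the theory of polynomial growth from groups to cancellative semigroups. Our
contribution on decks is the bound on the number of runs, and we claim no novelty
for the unrestricted exponent. Angal et al.\ \cite{angal} study the opposite
range, in which a word has at most about $k$ runs and is determined by its
$k$-deck.

For \eqref{eq:vino}, the expected bound with $O(k^2)$ variables was first proved
by Wooley \cite{wooley}, by efficient congruencing. The sharp range is due to
Bourgain, Demeter and Guth \cite{bdg} and to Wooley \cite{nested}. The closest
result to ours is that of Parsell, Prendiville and Wooley \cite{ppw}. They treat
\emph{additive} translation--dilation invariant systems, in the range
$r\ge2\Lambda(k+1)$. We do not improve any of these commutative results.

In nilpotent groups, Larsen and Nguyen \cite{larsen} proved qualitative theorems
of Waring type. Ionescu, Magyar, Mirek and Szarek \cite{imms1,imms2} developed a
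circle method for groups of class two, using ideas of Davenport and Birch. It
gives an asymptotic formula, which is a stronger conclusion than our upper bound,
once the number of factors is sufficiently large. We know of no earlier bound
with a number of variables of the optimal order for these groups, or for groups
of higher class.

Several ideas in the proof are borrowed. Lemma~\ref{lem:split}(b) is a
noncommutative form of the $p$-adic step of Linnik and Karatsuba
\cite{linnik,karatsuba}. Recovering what that step loses in H\"older's inequality
is the purpose of efficient congruencing \cite{wooley}, although we recover it
differently. Allowing arbitrary coefficients on each residue class comes from
decoupling theory; see \cite{bdg} and, for the Linnik--Karatsuba method,
\cite{cook}.

\subsection{Contributions}

\begin{itemize}
\item[(C1)] For every translation--dilation invariant system in a graded
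nilpotent group (Definition~\ref{def:system}), we bound the number of solutions by
$O(N^{dr-Q+\varepsilon})$ as soon as there are $r\ge2(Q+k\Lambda)$ factors
(Theorem~\ref{thm:mean}). This follows from a decoupling inequality with operator
coefficients (Theorem~\ref{thm:dec}).

\item[(C2)] For the moment curve of any degree and any nilpotency class, this
number of factors is less than three times the least possible
(Remark~\ref{rem:optimal}). For the class-two groups of \cite{imms1,imms2} on
$\ell$ generators, $8\ell^3$ factors suffice for the upper bound, and $\ell^3$ do
not (Example~\ref{ex:imms}).

\item[(C3)] For fixed $q$ and $k$, we prove $D^{(R)}_{q,k}(n)=n^{E_q(k)-o(1)}$
whenever
\[
  R\ge(q-1)\bigl(Q_q(k)+k\Lambda_q(k)\bigr)+1 ,
\]
and a proportional lower bound for smaller $R$ (Theorem~\ref{thm:decks}). Here
$k\Lambda_q(k)=(1+O(1/k))Q_q(k)$.

\item[(C4)] We conjecture that for $q=2$ the exponent in \eqref{eq:trivial} is
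exact for every $R$. We do not prove this, and we do not remove the
$\varepsilon$ from any of the bounds above.
\end{itemize}

\subsection{Organization}

Section~\ref{sec:prelim} collects notation and standard facts.
Section~\ref{sec:systems} defines the systems and shows that decks give one.
Section~\ref{sec:dof} bounds the set of degenerate tuples, and
Section~\ref{sec:classes} splits the variables into residue classes.
Section~\ref{sec:upper} proves the mean value theorem, which
Section~\ref{sec:decks} applies to decks. Section~\ref{sec:conj} states the
conjecture.

\section{Preliminaries}\label{sec:prelim}

We write $[N]=\{0,\dots,N-1\}$, and $A\ll B$ for $A=O(B)$. Implied constants may
depend on the system, on the number of factors and on $\varepsilon$, but not on
$N$, $n$ or the right-hand side $g$ of an equation.

\subsection{Graded nilpotent groups}

Let $\g=\g_1\oplus\cdots\oplus\g_k$ be a nonzero finite-dimensional Lie algebra
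over $\QQ$ with $[\g_i,\g_j]\subseteq\g_{i+j}$, where $\g_j=0$ for $j>k$.
Elements of $\g_j$ have \emph{weight} $j$. The dimension and the homogeneous
dimension are
\[
  \Lambda=\sum_j\dim\g_j,\qquad Q=\sum_jj\dim\g_j .
\]
The \emph{graded nilpotent group} $G=\exp\g$ is the set $\g$ with the
Baker--Campbell--Hausdorff product. We fix a basis of each $\g_j$ and use these
bases as coordinates on $G$. The group law is then polynomial, and the
automorphisms of $\g$ are linear automorphisms of $G$. The dilation
$\delta_\lambda$ multiplies $\g_j$ by $\lambda^j$.

\subsection{Norms on a group algebra}

For a countable group $\Gamma$, let $\M(\Gamma)$ be its von Neumann algebra. Its
elements are the sums $X=\sum_gX(g)\,g$ that act boundedly on $\ell^2(\Gamma)$ by
left convolution. The \emph{support} of $X$ is $\{g:X(g)\ne0\}$, the adjoint is
$X^*=\sum_g\overline{X(g)}\,g^{-1}$, and the trace is $\tau(X)=X(1)$. Put
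\[
  |X|=(XX^*)^{1/2},\qquad \|X\|_r=\tau(|X|^r)^{1/r}\quad(1\le r<\infty),
\]
and let $\|X\|_\infty$ be the operator norm. We call $X$ a \emph{contraction} if
$\|X\|_\infty\le1$. The following facts are standard; see for instance
\cite{pisierxu}.

\begin{enumerate}
\item[(N1)] Each $\|\cdot\|_r$ is a norm. It is unchanged by taking adjoints or
multiplying by group elements, and it is non-decreasing in $r$.
\item[(N2)] We have $\tau(XY)=\tau(YX)$ and $|\tau(X)|\le\|X\|_1$. H\"older's
inequality $\|XY\|_r\le\|X\|_s\|Y\|_t$ holds when $1/r=1/s+1/t$.
\item[(N3)] We have $\|X\|_2^2=\sum_g|X(g)|^2$. In particular, elements with
disjoint supports are orthogonal.
\item[(N4)] An injective homomorphism $\Gamma\to\Gamma'$ extends to an embedding
$\M(\Gamma)\to\M(\Gamma')$ that preserves products, adjoints and all the norms.
\item[(N5)] There is a probability measure $\nu_X$ on $[0,\|X\|_\infty]$, the
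distribution of the \emph{singular values} of $X$, with the following property.
For an interval $J$, put $X|_J=1_J(|X|)\,X$. Then
$\bigl\|X|_J\bigr\|_r^r=\int_Jt^r\,d\nu_X(t)$ and
$\bigl\|X|_J\bigr\|_\infty\le\sup J$.
\end{enumerate}

When $\Gamma=\ZZ^k$, the elements of $\M(\Gamma)$ are bounded functions on a
torus, and these are the usual $L^r$ norms.

\section{Translation--Dilation Invariant Systems}\label{sec:systems}

\subsection{The definition}

\begin{definition}[System]\label{def:system}
A \emph{translation--dilation invariant system} in a graded nilpotent group $G$
is a polynomial map $\Phi:\QQ^d\to G$ with the following properties.
\begin{enumerate}
\item[(S1)] $\Phi(\lambda h)=\delta_\lambda\Phi(h)$ for all $\lambda$ and $h$.
\item[(S2)] There are automorphisms $\alpha_\xi$ of $\g$, with matrix entries
polynomial in $\xi\in\QQ^d$, such that
$\Phi(\xi+h)=\alpha_\xi(\Phi(h))\,\Phi(\xi)$ for all $\xi$ and $h$.
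\item[(S3)] $\Phi$ generates $G$, in the sense that the elements $\log\Phi(h)$
generate $\g$ as a Lie algebra.
\end{enumerate}
\end{definition}

By (S1) we have $\Phi(0)=1$, and the coordinates of $\Phi$ of weight $j$ are forms
of degree $j$.

\begin{lemma}\label{lem:alpha}
We have $\alpha_0=\mathrm{id}$, $\ \alpha_{\xi+\omega}=\alpha_\xi\alpha_\omega$
and $\delta_\lambda\alpha_\omega=\alpha_{\lambda\omega}\delta_\lambda$.
\end{lemma}

\begin{proof}
By (S3) it is enough to compare the two sides at $\Phi(h)$. The first identity is
(S2) at $\xi=0$. In the second, both sides give
$\Phi(\xi+\omega+h)\Phi(\xi+\omega)^{-1}$. In the third, both give
$\Phi(\lambda\omega+\lambda h)\Phi(\lambda\omega)^{-1}$.
\end{proof}

\subsection{Runs}\label{sec:runs}

Let $\g$ be the free Lie algebra on generators $A_1,\dots,A_q$ of weight one,
modulo the elements of weight greater than $k$. Then $\dim\g_j=L_q(j)$
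\cite{reutenauer}, so $\Lambda=\Lambda_q(k)$ and $Q=Q_q(k)$. To a word
$W=a_{i_1}\cdots a_{i_n}$ we attach the element
$\langle W\rangle=\exp(A_{i_1})\cdots\exp(A_{i_n})$ of $G$. The next lemma is
known; compare \cite{lejeune}.

\begin{lemma}\label{lem:magnus}
Two words $W,W'$ of the same length $n\ge k$ have the same $k$-deck if and only
if $\langle W\rangle=\langle W'\rangle$.
\end{lemma}

\begin{proof}
For $|v|\le k$, double counting gives
$\binom{n-|v|}{k-|v|}W_v=\sum_{|u|=k}W_u\,u_v$. So the $k$-deck is equivalent to
the list of all $W_v$ with $|v|\le k$. These numbers are the coefficients of
$(1+A_{i_1})\cdots(1+A_{i_n})$ in the free associative algebra truncated above
degree $k$. That algebra contains $G$, and its automorphism
$A_i\mapsto\exp(A_i)-1$ takes this product to $\langle W\rangle$.
\end{proof}

\begin{example}[The run system]\label{ex:runs}
Take $d=q$ and $\Phi(h)=\exp(h_1A_1)\cdots\exp(h_qA_q)$. For non-negative integers
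$h_i$ this is $\langle a_1^{h_1}\cdots a_q^{h_q}\rangle$. Properties (S1) and (S3)
are clear. Put $u_i=\exp(\xi_1A_1)\cdots\exp(\xi_{i-1}A_{i-1})$. Then
\[
  \Phi(\xi+h)=\Bigl(\,\prod_{i=1}^q u_i\exp(h_iA_i)\,u_i^{-1}\Bigr)\,\Phi(\xi).
\]
So (S2) holds with $\alpha_\xi(A_i)=u_iA_iu_i^{-1}$. This endomorphism is
invertible, because it changes each homogeneous element only by terms of larger
weight.
\end{example}

\subsection{Moment curves}

\begin{example}[The moment curve of degree $k$ and class $c$]\label{ex:curve}
Let $\mathfrak f_{k,c}$ be the free Lie algebra on $Z_1,\dots,Z_k$, where $Z_j$
has weight $j$, modulo the elements of weight greater than $k$ and the brackets of
more than $c$ generators. Take $d=1$ and
\[
  \Phi(h)=\exp\bigl(hZ_1+h^2Z_2+\cdots+h^kZ_k\bigr).
\]
Again (S1) and (S3) are clear. Write
$\log\bigl(\Phi(\xi+h)\Phi(\xi)^{-1}\bigr)=\sum_{j=1}^kh^jZ_j(\xi)$. The part of
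the left side of weight $w$ is homogeneous of degree $w$ in $(\xi,h)$. Hence
$Z_j(\xi)$ equals $Z_j$ plus terms of larger weight. So $Z_j\mapsto Z_j(\xi)$
defines an automorphism $\alpha_\xi$, and (S2) holds.

For $c=1$, the equation $\Phi(h_1)\Phi(h_2)^{-1}\cdots\Phi(h_r)^{-1}=1$ is
Vinogradov's system \eqref{eq:vino}.
\end{example}

Until the end of Section~\ref{sec:bound}, $\Phi$ is a fixed but arbitrary system.

\section{The Degrees of Freedom of a Long Product}\label{sec:dof}

Given signs $\sigma_1,\dots,\sigma_m\in\{\pm1\}$, consider the partial products
\[
  \Psi_i(h_1,\dots,h_i)=\Phi(h_1)^{\sigma_1}\cdots\Phi(h_i)^{\sigma_i},
  \qquad \Psi_0=1,\qquad \Psi=\Psi_m .
\]
In this section we work over $\CC$. A tuple in $\CC^{dm}$ is \emph{singular} if
the Jacobian of $\Psi$ has rank less than $\Lambda$ there.

\medskip\noindent\textbf{Idea.} For \eqref{eq:vino} the Jacobian is a Vandermonde
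matrix, and the singular tuples can be listed. In general we cannot list them, but
we can count parameters. Follow the partial products along a family of singular
tuples. An unconstrained factor adds a dimension, and a constraint removes at most
one. The dimension never reaches $\Lambda$, so there must be many constraints. The
first half of this is the usual argument for bounded generation of algebraic
groups; compare \cite[\S1]{larsen}.

\begin{lemma}\label{lem:codim}
The set of singular tuples has codimension at least $(m-\Lambda+1)/2$ in
$\CC^{dm}$.
\end{lemma}

\begin{proof}
Let $S$ be an irreducible component of the singular set. Let $S_i$ be the Zariski
closure of its projection to $(h_1,\dots,h_i)$, and put
$c_i=d-(\dim S_i-\dim S_{i-1})$. Then $c_i\ge0$, and $\sum_ic_i$ is the
codimension of $S$. Let $V_i$ be the closure of $\Psi_i(S_i)$. It is irreducible,
and we write $v_i$ for its dimension, so that $v_0=0$.

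\emph{Step 1: $v_i\le\Lambda-1$ for every $i$.} Otherwise $\Psi_i$ maps $S$
dominantly to $G$. By generic smoothness, its Jacobian then has rank $\Lambda$ at
a general point of $S$. With $h_{i+1},\dots,h_m$ held fixed, $\Psi$ is $\Psi_i$
followed by a right translation of $G$. So that point is not singular, a
contradiction.

\emph{Step 2: if $c_i=0$, then $v_i\ge v_{i-1}+1$.} Here
$S_i=S_{i-1}\times\CC^d$, so $V_i$ contains $V_{i-1}\Phi(h)^{\sigma_i}$ for every
$h$. Suppose that $v_i\le v_{i-1}$. Then each of these translates equals $V_i$,
and $h=0$ gives $V_i=V_{i-1}$. The Zariski closed subgroup $\{g:V_ig=V_i\}$
therefore contains every $\Phi(h)$. A Zariski closed subgroup of $G$ is the
exponential of a subalgebra, so by (S3) this subgroup is $G$. Hence $V_i=G$,
contrary to Step~1.

\emph{Step 3: in every case $v_i\ge v_{i-1}-c_i$.} Work in the function field of
$S$. The coordinates of $h_i$ have transcendence degree $d-c_i$ over
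$\CC(h_1,\dots,h_{i-1})$, hence at least $d-c_i$ over the subfield
$\CC(\Psi_{i-1})$. Since $\CC(\Psi_{i-1},h_i)=\CC(\Psi_i,h_i)$, we get
$v_{i-1}+d-c_i\le v_i+d$.

Steps 2 and 3 give $v_i-v_{i-1}\ge1-2c_i$ for all $i$. Summing and using Step~1,
we obtain $\Lambda-1\ge m-2\sum_ic_i$.
\end{proof}

\section{Residue Classes}\label{sec:classes}

\subsection{The parameters}\label{sec:param}

From now on put
\[
  m=\Lambda-1+\lceil Q/k\rceil,\qquad \kappa=\tfrac12\lceil Q/k\rceil,\qquad
  r_0=2mk+2 .
\]
Then $\kappa=(m-\Lambda+1)/2$, and
\begin{equation}\label{eq:param}
  4\le r_0\le2(Q+k\Lambda),\qquad \kappa\ge\frac{Q}{2k}>\frac{Qm}{r_0}.
\end{equation}
Let the signs $\sigma_1,\dots,\sigma_m$ alternate, with $\sigma_m=-1$.

Let $p$ be a prime that divides no denominator in the group law, in $\Phi$ or in
$\alpha$. An integer tuple is \emph{singular modulo $p$} if the Jacobian of $\Psi$
at it has rank less than $\Lambda$ over $\FF_p$. A fixed system of rational
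polynomials whose complex zero set has dimension $D$ has $O(p^D)$ zeros modulo
$p$ for all large $p$ \cite{langweil}. So by Lemma~\ref{lem:codim}, for large $p$
the proportion of tuples that are singular modulo $p$ is at most $C_0p^{-\kappa}$,
where $C_0$ does not depend on $p$. By \eqref{eq:param} we may fix such a prime,
once and for all, with
\begin{equation}\label{eq:prime}
  2C_0\,p^{-\kappa+Qm/r_0}\le\tfrac14 .
\end{equation}

Let $\Gamma$ be the subgroup of $G$ whose coordinates have denominators prime to
$p$, and write $\M=\M(\Gamma)$. For $b\ge0$, let $\Gamma_b$ consist of the elements
of $\Gamma$ whose coordinates are divisible by $p^b$, and let
$H_b=\delta_{p^b}(\Gamma)$. The subgroup $\Gamma_b$ is the kernel of reduction
modulo $p^b$, so it is normal, and its cosets are the residue classes of the
coordinates. Counting residue classes gives
\begin{equation}\label{eq:index}
  \Gamma_{kb}\subseteq H_b\subseteq\Gamma_b,\qquad
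  [\Gamma:\Gamma_b]=p^{\Lambda b},\qquad [\Gamma:H_b]=p^{Qb}.
\end{equation}
For $\xi\in\ZZ^d$, both $\alpha_\xi$ and its inverse $\alpha_{-\xi}$ have
$p$-integral matrices. So $\alpha_\xi$ maps $\Gamma$ and each $\Gamma_b$ onto
itself.

\subsection{Rescaling}

\textbf{Idea.} By (S1) and (S2),
$\Phi(\xi+p^bh)=\alpha_\xi\delta_{p^b}(\Phi(h))\,\Phi(\xi)$. Thus each residue
class carries a copy of the whole system. We now allow an arbitrary operator in
place of each copy. The gain is that the resulting class of sums is closed under
cutting the copies according to their singular values.

For $b\ge0$, $\xi\in\ZZ^d$ and $X\in\M$, use (N4) to define
\[
  T_{b,\xi}X=(\alpha_\xi\delta_{p^b})(X)\;\Phi(\xi).
\]
The map $T_{b,\xi}$ is linear and preserves all the norms, and $T_{b,\xi}X$ is
supported on $\alpha_\xi(H_b)\Phi(\xi)$. For a family
$\mathbf X=(X_\xi)_{\xi\in[p^b]^d}$ in $\M$, put
\[
  \Av_b\,\mathbf X=p^{-db}\sum_{\xi\in[p^b]^d}T_{b,\xi}X_\xi .
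\]

\begin{definition}\label{def:theta}
For real $r\ge2$, let $\Theta_r(b)$ be the least constant such that
\[
  \|\Av_b\,\mathbf X\|_r^r\le\Theta_r(b)\,\max_\xi\|X_\xi\|_2^2
\]
for every family $\mathbf X$ of contractions. Put
$\gamma(r)=-\limsup_{b\to\infty}b^{-1}\log_p\Theta_r(b)$.
\end{definition}

\begin{lemma}\label{lem:concave}
The function $\gamma$ is finite, non-decreasing and concave on $[2,\infty)$.
\end{lemma}

\begin{proof}
The triangle inequality gives $\Theta_r(b)\le1$. A family with one entry $1$ and
the rest $0$ gives $\Theta_r(b)\ge p^{-drb}$. For each family of contractions,
$f=\Av_b\,\mathbf X$ is a contraction, so if $f\neq0$ then $\log\|f\|_r^r$ is
convex and non-increasing in $r$ by (N5). Both properties pass to suprema and to
upper limits.
\end{proof}

\begin{lemma}[Rescaling]\label{lem:rescale}
Let $f=\Av_F\,\mathbf X$, where the $X_\zeta$ are contractions with
$\|X_\zeta\|_2^2\le\rho$. For $0\le b\le F$ we have $f=\Av_b(f_\xi)_\xi$, where
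$T_{b,\xi}f_\xi$ is the average of the $T_{F,\zeta}X_\zeta$ over
$\zeta\equiv\xi\pmod{p^b}$, and
\[
  \|f_\xi\|_t^t\le\Theta_t(F-b)\,\rho\qquad\text{for all }t\ge2 .
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:alpha}, (S1) and (S2) give
$T_{b,\xi}T_{F-b,\omega}=T_{F,\xi+p^b\omega}$. So we may take
$f_\xi=\Av_{F-b}(X_{\xi+p^b\omega})_\omega$.
\end{proof}

\subsection{Splitting a product of \texorpdfstring{$m$}{m} factors}

Write $X^{(+1)}=X$ and $X^{(-1)}=X^*$.

\begin{lemma}\label{lem:split}
Let $f$ and $\rho$ be as in Lemma~\ref{lem:rescale}, with $F\ge1$. The product
$P=f^{(\sigma_1)}\cdots f^{(\sigma_m)}$ can be written as $B+B'$, where
\begin{enumerate}
\item[(a)] $\|B'\|_{r/m}\le C_0\,p^{-\kappa}\bigl(\Theta_r(F-1)\rho\bigr)^{m/r}$
for all $r\ge r_0$;
\item[(b)] $\|B\cdot T_{b,\xi}Z\|_2^2\le p^{\Lambda-Qb}\,\|Z\|_2^2$ for all
$Z\in\M$ and $\xi\in\ZZ^d$, whenever $kb\le F$.
\end{enumerate}
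\end{lemma}

\begin{proof}
Let $\zeta=(\zeta_1,\dots,\zeta_m)$ be uniformly distributed in $[p^F]^{dm}$. Then
\[
  P=\EE\,P_\zeta,\qquad
  P_\zeta=\prod_{i=1}^m\bigl(T_{F,\zeta_i}X_{\zeta_i}\bigr)^{(\sigma_i)} .
\]
Let $B'$ be the contribution of the tuples that are singular modulo $p$, and let
$B$ be the contribution of the others.

(a) Condition on $\zeta$ modulo $p$. The $\zeta_i$ remain independent, so the
conditional average of $P_\zeta$ is a product of $m$ factors. By
Lemma~\ref{lem:rescale} with $b=1$, each factor has $r$-norm at most
$(\Theta_r(F-1)\rho)^{1/r}$. Apply H\"older's inequality and sum over the singular
classes, whose total probability is at most $C_0p^{-\kappa}$.

(b) Each $P_\zeta$ is a contraction. Since
$\alpha_{\zeta_i}(H_F)\subseteq\Gamma_F$ and $\Gamma_F$ is normal, $P_\zeta$ is
supported on $\Psi(\zeta)\Gamma_F$. Put $H=\alpha_\xi(H_b)$. By \eqref{eq:index},
$H$ has index $p^{Qb}$ and contains $\Gamma_F$. Hence $P_\zeta\cdot T_{b,\xi}Z$ is
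supported on $\Psi(\zeta)H\,\Phi(\xi)$, and its $2$-norm is at most $\|Z\|_2$.

For a left coset $C$ of $H$, let $\pi(C)$ be the probability that $\zeta$ is
nonsingular modulo $p$ and $\Psi(\zeta)\in C$. Different cosets give disjoint
supports, so (N3) yields
\[
  \|B\cdot T_{b,\xi}Z\|_2^2\le\sum_C\pi(C)^2\,\|Z\|_2^2\le\max_C\pi(C)\,\|Z\|_2^2 .
\]
To bound $\pi(C)$, fix a nonsingular class of $\zeta$ modulo $p$ and reveal the
other $F-1$ base-$p$ digits of $\zeta$ one at a time. For $j\ge1$,
\[
  \Psi(\zeta+p^jy)\equiv\Psi(\zeta)+p^j\,\mathrm{Jac}\,\Psi(\zeta)\,y\pmod{p^{j+1}},
\]
and the Jacobian is onto modulo $p$. So each new digit of $\Psi(\zeta)$ is uniform
in $\FF_p^\Lambda$, and each coset of $\Gamma_F$ has conditional probability at
most $p^{-\Lambda(F-1)}$. As $C$ consists of $p^{\Lambda F-Qb}$ such cosets,
$\pi(C)\le p^{\Lambda-Qb}$.
\end{proof}

\section{The Upper Bound}\label{sec:upper}

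\subsection{Overview}

We want to show that $\gamma(r)\ge Q$. Lemma~\ref{lem:split}(b) supplies exactly
the saving $p^{-Qb}$ that this requires. Its price is that $m$ factors are split
into classes modulo $p^{kb}$, and the cancellation among those classes is given up.
We must win that cancellation back from the remaining factors.

Concavity tells us how much there is to win. Suppose that $\gamma$ has derivative
$x$ at $r$, and let $f$ be nearly extremal at depth $F\approx kb$. Comparison with
exponents just above and below $r$ locates the singular values that matter. Those
of $f$ are at most about $p^{-xF}$. Those of its pieces modulo $p^b$ are at least
about $p^{-x(F-b)}$, which is larger by a factor $p^{xb}$. In the final inequality
the $m$ split factors cost $p^{2mxF}$, and this gap returns $p^{(r-2)xb}$. The
return covers the cost when $r\ge2mk+2$, whatever the value of $x$.

\subsection{The decoupling inequality}

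\begin{theorem}\label{thm:dec}
Let $\Phi$ be a translation--dilation invariant system, and let $r_0$ and $p$ be as
in Section~\ref{sec:param}. For every real $r\ge r_0$ and every $\varepsilon>0$,
\[
  \Theta_r(b)\ll p^{-(Q-\varepsilon)b}\qquad(b\ge0).
\]
\end{theorem}

\begin{proof}
The claim is that $\gamma(r)\ge Q$. By Lemma~\ref{lem:concave}, $\gamma$ is
continuous on $(2,\infty)$ and differentiable outside a countable set. So we may
assume that $r>r_0$ and that $x=\gamma'(r)$ exists. Then $x\ge0$. Write
$\gamma=\gamma(r)$, and suppose that $\gamma<Q$.

Fix $\varepsilon>0$. Choose $\Delta\in(0,1)$ with
\begin{equation}\label{eq:slopes}
  \gamma(r+\Delta)\ge\gamma+(x-\varepsilon)\Delta,\qquad
  \gamma(r-\Delta)\ge\gamma-(x+\varepsilon)\Delta ,
\end{equation}
and put $\eta=\min\{\varepsilon\Delta/3,\;Q-\gamma\}$. By the definition of the
function $\gamma$,
\begin{equation}\label{eq:apriori}
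  \Theta_t(c)\ll p^{-(\gamma(t)-\eta)c}
  \qquad\text{for }t\in\{r-\Delta,\,r,\,r+\Delta\}\text{ and all }c\ge0 .
\end{equation}

\emph{Step 1: a nearly extremal average.} The sequence
$\Theta_r(F)\,p^{(\gamma+\eta)F}$ is unbounded. So there are arbitrarily large $F$
at which it exceeds both $1$ and its preceding term. For such $F$,
\[
  \Theta_r(F)\ge p^{-(\gamma+\eta)F},\qquad \Theta_r(F-1)\le p^Q\,\Theta_r(F).
\]
Below, $F\to\infty$ through these values, and implied constants do not depend on
$F$. Choose a family $\mathbf X$ of contractions with
$\rho=\max_\zeta\|X_\zeta\|_2^2>0$ such that $f=\Av_F\,\mathbf X$ satisfies
$I:=\|f\|_r^r\ge\frac12\Theta_r(F)\rho$. Then
\begin{equation}\label{eq:rho}
  \rho\le2\,p^{(\gamma+\eta)F}I,\qquad \Theta_r(F-1)\,\rho\le2p^QI .
\end{equation}
Let $P=B+B'$ be as in Lemma~\ref{lem:split}. H\"older's inequality gives
$\|P\|_{r/m}\le I^{m/r}$. By part (a) of that lemma, \eqref{eq:rho} and
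\eqref{eq:prime},
\begin{equation}\label{eq:B}
  \|B'\|_{r/m}\le\tfrac14I^{m/r},\qquad \|B\|_{r/m}\le2I^{m/r}.
\end{equation}

\emph{Step 2: large singular values of $f$ are negligible.} Put
\[
  \lambda=p^{-(x-2\varepsilon)F},\qquad \Pi=1_{[0,\lambda]}(|f|).
\]
By (N5), \eqref{eq:slopes}, \eqref{eq:apriori} and \eqref{eq:rho},
\begin{equation}\label{eq:high}
  \tau\bigl(|f|^r(1-\Pi)\bigr)\le\lambda^{-\Delta}\,\Theta_{r+\Delta}(F)\,\rho
  \ll p^{(2\eta-\varepsilon\Delta)F}I=o(I).
\end{equation}

\emph{Step 3: small singular values of the pieces are negligible.} Put
\[
  b=\lfloor F/k\rfloor,\qquad \mu=p^{-x(F-b)-2\varepsilon F},
\]
and write $f=\Av_b(f_\xi)_\xi$ as in Lemma~\ref{lem:rescale}. For $j\ge0$ let
$\mu_j=2^{-j}\mu$ and $J_j=(\mu_j/2,\,\mu_j]$. Then $f=f^++f^-$, where
\[
  f^+=\Av_b\bigl(f_\xi|_{(\mu,\infty)}\bigr)_\xi,\qquad
  f^-=\sum_{j\ge0}\Av_b\bigl(f_\xi|_{J_j}\bigr)_\xi .
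\]
By (N5), the operators $\mu_j^{-1}f_\xi|_{J_j}$ are contractions, and the squares
of their $2$-norms are at most
\[
  \nu_{f_\xi}(J_j)\le(2/\mu_j)^{r-\Delta}\,\|f_\xi\|_{r-\Delta}^{r-\Delta}
  \le(2/\mu_j)^{r-\Delta}\,\Theta_{r-\Delta}(F-b)\,\rho .
\]
Apply Definition~\ref{def:theta} to them, and then use \eqref{eq:slopes},
\eqref{eq:apriori} and \eqref{eq:rho}:
\begin{align*}
  \bigl\|\Av_b\bigl(f_\xi|_{J_j}\bigr)_\xi\bigr\|_r^r
  &\ll\mu_j^{\Delta}\;\Theta_r(b)\,\Theta_{r-\Delta}(F-b)\,\rho\\
  &\ll\mu_j^{\Delta}\;p^{(x+\varepsilon)\Delta(F-b)+2\eta F}I
  \;\le\;2^{-j\Delta}\,p^{(2\eta-\varepsilon\Delta)F}I .
\end{align*}
The constants do not depend on $j$. Taking $r$-th roots and summing over $j$ gives
\begin{equation}\label{eq:low}
  \|f^-\|_r=o(I^{1/r}).
\end{equation}

\emph{Step 4: selecting one residue class.} The factors of $P$ alternate and the
last is $f^*$, so $P^*P=|f|^{2m}$. Since $r>2m+2$, we may define
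\[
  Y=f^*\,|f|^{r-2m-2}\,\Pi\,P^* .
\]
By (N2) and \eqref{eq:high},
\[
  \tau(PfY)=\tau\bigl(|f|^{r-2m}\,\Pi\,P^*P\bigr)=\tau\bigl(|f|^r\Pi\bigr)
  =(1-o(1))\,I .
\]
With $V=|f|^{r-m-2}\,\Pi f$ we have $YY^*=V^*V$ and $|V|=|f|^{r-m-1}\Pi$. Hence
$\|Y\|_t=\bigl\||f|^{r-m-1}\Pi\bigr\|_t$ for every $t$. In particular
\begin{equation}\label{eq:Y}
  \|Y\|_{r/(r-m-1)}\le I^{(r-m-1)/r},\qquad \|Y\|_2^2\le\lambda^{r-2m-2}\,I .
\end{equation}
Now split $PfY=B'fY+Bf^-Y+Bf^+Y$, and use H\"older's inequality with exponents
$r/m$, $r$ and $r/(r-m-1)$. By \eqref{eq:B}, \eqref{eq:low} and \eqref{eq:Y},
\[
  |\tau(B'fY)|\le I/4,\qquad |\tau(Bf^-Y)|=o(I).
\]
So $|\tau(Bf^+Y)|\ge I/2$ for large $F$. Since $f^+$ is an average, there is a
class $\xi$ for which $Z=f_\xi|_{(\mu,\infty)}$ satisfies
\begin{equation}\label{eq:class}
  \bigl|\tau\bigl(B\cdot T_{b,\xi}Z\cdot Y\bigr)\bigr|\ge I/2 .
\end{equation}

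\emph{Step 5: orthogonality.} By (N5), Lemma~\ref{lem:rescale},
\eqref{eq:apriori} and \eqref{eq:rho},
\[
  \|Z\|_2^2\le\mu^{2-r}\,\Theta_r(F-b)\,\rho\ll\mu^{2-r}\,p^{\gamma b+2\eta F}I .
\]
Apply the Cauchy--Schwarz inequality to \eqref{eq:class}, followed by
Lemma~\ref{lem:split}(b) and \eqref{eq:Y}:
\[
  I^2\ll\|B\cdot T_{b,\xi}Z\|_2^2\,\|Y\|_2^2
  \ll p^{-(Q-\gamma)b+2\eta F}\,\mu^{2-r}\,\lambda^{r-2m-2}\,I^2 .
\]
Cancel $I^2$ and take logarithms to base $p$. This gives
\begin{align*}
  (Q-\gamma)\,b
  &\le2\eta F+(r-2)\bigl(x(F-b)+2\varepsilon F\bigr)
      -(r-2m-2)(x-2\varepsilon)F+O(1)\\
  &\le x\bigl(2mF-(r-2)b\bigr)+4r\varepsilon F+O(1).
\end{align*}
Divide by $b$ and let $F\to\infty$, so that $F/b\to k$. As $x\ge0$ and
$r>2mk+2$,
\[
  Q-\gamma\le x\,(2mk+2-r)+4rk\varepsilon\le4rk\varepsilon .
\]
Since $\varepsilon>0$ was arbitrary, this contradicts $\gamma<Q$.
\end{proof}

\subsection{The bound}\label{sec:bound}

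\begin{theorem}[Mean value theorem]\label{thm:mean}
Let $\Phi:\QQ^d\to G$ be a translation--dilation invariant system in a graded
nilpotent group of dimension $\Lambda$, homogeneous dimension $Q$ and weights at
most $k$. Let $r\ge2(Q+k\Lambda)$ be an integer and let $\varepsilon>0$. Then
$\phi_N=N^{-d}\sum_{h\in[N]^d}\Phi(h)\in\M(G)$ satisfies
\[
  \|\phi_N\|_r^r\ll N^{-Q+\varepsilon}.
\]
Consequently, for every choice of signs and uniformly in $g\in G$,
\[
  \#\bigl\{(h_1,\dots,h_r)\in[N]^{dr}:\
  \Phi(h_1)^{\pm1}\cdots\Phi(h_r)^{\pm1}=g\bigr\}\ll N^{dr-Q+\varepsilon}.
\]
\end{theorem}

\begin{proof}
Choose $b$ with $N\le p^b<pN$. Put $X_\xi=1$ for $\xi\in[N]^d$ and $X_\xi=0$
otherwise. Then $\phi_N=(p^b/N)^d\,\Av_b\,\mathbf X$. By \eqref{eq:param} we have
$r\ge r_0$, so Theorem~\ref{thm:dec} and (N4) give the first bound. The number of
solutions is
\[
  N^{dr}\,\tau\bigl(g^{-1}\phi_N^{(\pm1)}\cdots\phi_N^{(\pm1)}\bigr),
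\]
and by H\"older's inequality this is at most $N^{dr}\|\phi_N\|_r^r$.
\end{proof}

\subsection{How much can be improved}

\begin{remark}\label{rem:optimal}
The coordinates of weight $j$ of a product of $r$ factors are $O(N^j)$ and have
bounded denominators. So there are $O(N^Q)$ different products, and some $g$ has
$\gg N^{dr-Q}$ representations. The exponent in Theorem~\ref{thm:mean} is
therefore exact.

For even $r$, alternating signs and $g=1$, the choices $h_1=h_2$, $h_3=h_4$, \dots\
give $N^{dr/2}$ solutions. So for even $r$ the theorem fails unless $r\ge2Q/d$.

For the moment curves of Example~\ref{ex:curve}, the numbers $\dim\g_j$ are
non-decreasing in $j\le k$. Indeed, the derivation $Z_i\mapsto Z_{i+1}$ raises
weights by one and preserves the length of brackets. It is injective, because if
we encode the tensor $Z_{i_1}\cdots Z_{i_t}$ as the monomial
$y_1^{i_1}\cdots y_t^{i_t}$, it becomes multiplication by $y_1+\cdots+y_t$. It
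follows that $Q\ge(k+1)\Lambda/2$. Our threshold $2(Q+k\Lambda)$ is thus less than
$6Q$, against the necessary $2Q$.
\end{remark}

Translation invariance can be dropped for curves, at the price of using the
threshold of the moment curve.

\begin{corollary}\label{cor:curves}
Let $\mathfrak h$ be a graded Lie algebra over $\QQ$ with weights at most $k$,
class at most $c$ and homogeneous dimension $Q'$. Suppose that it is generated by
elements $Y_j\in\mathfrak h_j$, $1\le j\le k$, and put
$\Phi'(h)=\exp\sum_jh^jY_j$. Let $Q$ and $\Lambda$ be those of
$\mathfrak f_{k,c}$. If $r\ge2(Q+k\Lambda)$, then every equation
$\Phi'(h_1)^{\pm1}\cdots\Phi'(h_r)^{\pm1}=g$ has $O(N^{r-Q'+\varepsilon})$
solutions in $[N]^r$.
\end{corollary}

\begin{proof}
The map $Z_j\mapsto Y_j$ is a surjection $\mathfrak f_{k,c}\to\mathfrak h$ that
preserves weights and takes the moment curve to $\Phi'$. It is linear, and its
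kernel has homogeneous dimension $Q-Q'$. So each fibre contains $O(N^{Q-Q'})$ of
the products in $\exp\mathfrak f_{k,c}$. Apply Theorem~\ref{thm:mean} to each of
them.
\end{proof}

\begin{example}\label{ex:imms}
The group in \cite{imms1,imms2} is free nilpotent of class two on
$g_1,\dots,g_\ell$, and the curve is $g_1^hg_2^{h^2}\cdots g_\ell^{h^\ell}$. Give
$g_j$ weight $j$. Corollary~\ref{cor:curves} applies with $k=2\ell-1$ and
$Q'=\ell^2(\ell+1)/2$. The algebra $\mathfrak f_{2\ell-1,2}$ has dimension
$\Lambda=(2\ell-1)+(\ell-1)^2=\ell^2$, and $Q\le k\Lambda$. So $8\ell^3$ factors
suffice. The trivial solutions in Remark~\ref{rem:optimal} show that an even
number of factors below $\ell^2(\ell+1)$ does not.
\end{example}

\section{A Matching Lower Bound for Words with Few Runs}\label{sec:decks}

\textbf{Idea.} Choose the run lengths at random. By Theorem~\ref{thm:mean}, two
independent choices rarely give the same deck, so there are many decks. We go up
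and down the alphabet in turn, so that neighbouring blocks share a run.

\begin{theorem}\label{thm:decks}
Fix $q\ge2$, $k\ge1$ and $\varepsilon>0$, and put $s_0=Q_q(k)+k\Lambda_q(k)$. For
each integer $1\le s\le s_0$ and each $R\ge(q-1)s+1$,
\[
  D^{(R)}_{q,k}(n)\gg n^{(s/s_0)\,Q_q(k)-1-\varepsilon}.
\]
In particular, if $R\ge(q-1)s_0+1$, then
\[
  n^{E_q(k)-\varepsilon}\ll D^{(R)}_{q,k}(n)\ll n^{E_q(k)} .
\]
\end{theorem}

\begin{proof}
We may assume that $n$ is large. Use the run system of Example~\ref{ex:runs}, with
$N=\lfloor n/(qs)\rfloor$. Form a random word $W$ from $s$ blocks, alternately of
the shapes
\[
  a_1^{h_1}a_2^{h_2}\cdots a_q^{h_q}\qquad\text{and}\qquad
  a_q^{h_1}a_{q-1}^{h_2}\cdots a_1^{h_q},
\]
with all $qs$ exponents independent and uniform in $[N]$. Then $W$ has length less
than $n$ and at most $(q-1)s+1$ runs.

Viewed as an element of $\M(G)$, the distribution of $\langle W\rangle$ is a
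product $\psi=\phi_N\phi_N'\phi_N\cdots$ of $s$ factors. Here $\phi'_N$ is the
image of $\phi_N$ under the automorphism $A_i\mapsto A_{q+1-i}$, so it has the
same norms by (N4). By (N2), (N1) and Theorem~\ref{thm:mean} with $r=2s_0$,
\[
  \|\psi\|_2^2\le\|\phi_N\|_{2s}^{2s}\le\|\phi_N\|_{2s_0}^{2s}
  \ll N^{-(s/s_0)Q+\varepsilon}.
\]
By (N3) and the Cauchy--Schwarz inequality, $\langle W\rangle$ takes at least
$\|\psi\|_2^{-2}$ values.

At least a fraction $1/n$ of these values come from words of a single length $n'$.
Increase the last exponent of each such word by $n-n'$. This multiplies all the
values by one element of $G$, so they stay distinct. The new words have length
$n$ and at most $(q-1)s+1$ runs, and by Lemma~\ref{lem:magnus} distinct values give
distinct $k$-decks. This proves the lower bound. The upper bound is
\eqref{eq:trivial}.
\end{proof}

\begin{remark}
We have $L_q(j)\le q^j/j$, and $k/(k-i)\le i+1$ for $0\le i<k$. Therefore
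\[
  k\Lambda_q(k)-Q_q(k)=\sum_{i=1}^{k-1}i\,L_q(k-i)
  \le\frac{q^k}{k}\sum_{i\ge1}i(i+1)q^{-i}=O(q^k/k).
\]
Also $Q_q(k)\ge\sum_{j\mid k}jL_q(j)=q^k$. Hence $s_0=(2+O(1/k))E_q(k)$, with an
absolute implied constant. The first binary cases are as follows.
\begin{center}
\begin{tabular}{ccccc}
\toprule
$k$ & $\Lambda_2(k)$ & $E_2(k)$ & runs necessary & runs sufficient\\
\midrule
3 & 5 & 9 & 10 & 26\\
4 & 8 & 21 & 22 & 55\\
5 & 14 & 51 & 52 & 123\\
6 & 23 & 105 & 106 & 245\\
\bottomrule
\end{tabular}
\end{center}
\end{remark}

\section{The run conjecture}\label{sec:conj}

\begin{conjecture}\label{conj:runs}
For all fixed $k\ge2$ and $R\ge1$,
\[
  D^{(R)}_{2,k}(n)=n^{\min\{R-1,\;E_2(k)\}+o(1)} .
\]
\end{conjecture}

For $k=2$ this follows from the computation in Example~\ref{ex:four}. For every
$k$, Theorem~\ref{thm:decks} proves it when $R>Q_2(k)+k\Lambda_2(k)$. The
remaining factor of about two comes from the singular tuples. To discard them in
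Lemma~\ref{lem:split}(a) we split nearly $2\Lambda$ factors, whereas a Jacobian of
full rank needs only $\Lambda$.

\section{Conclusion}

We proved a Vinogradov mean value theorem, with a loss of $N^\varepsilon$, for all
translation--dilation invariant systems in graded nilpotent groups. It shows that
the exponent obtained by counting the independent parameters of a $k$-deck is
attained by words with a bounded number of runs. For binary words that number is
optimal within a factor $2+O(1/k)$. Conjecture~\ref{conj:runs} remains open, as
does an asymptotic formula in the range of Theorem~\ref{thm:mean}.

\begin{thebibliography}{99}

\bibitem{angal}
K.~Angal, R.~Ascoli, S.~X.~He, X.~He, L.~Post, A.~O.~Soe and O.~Zhukova,
Deck reconstruction for restricted word classes, arXiv:2610.41110 (2026).

\bibitem{bass}
H.~Bass, The degree of polynomial growth of finitely generated nilpotent groups,
\emph{Proc. London Math. Soc.} 25 (1972).

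\bibitem{bdg}
J.~Bourgain, C.~Demeter and L.~Guth, Proof of the main conjecture in Vinogradov's
mean value theorem for degrees higher than three, \emph{Ann. of Math.} 184 (2016).

\bibitem{chrisnata}
J.~Chrisnata, H.~M.~Kiah, S.~Rao Karingula, A.~Vardy, E.~Yaakobi and H.~Yao,
On the number of distinct $k$-decks: enumeration and bounds,
\emph{Adv. Math. Commun.} 17 (2023).

\bibitem{cook}
B.~Cook, K.~Hughes, Z.~K.~Li, A.~Mudgal, O.~Robert and P.-L.~Yung, A decoupling
interpretation of an old argument for Vinogradov's mean value theorem,
\emph{Mathematika} 70 (2024).

\bibitem{grigorchuk}
R.~I.~Grigorchuk, Cancellative semigroups of power growth,
\emph{Mat. Zametki} 43 (1988).

\bibitem{guivarch}
Y.~Guivarc'h, Croissance polynomiale et p\'eriodes des fonctions harmoniques,
\emph{Bull. Soc. Math. France} 101 (1973).

\bibitem{imms1}
A.~D.~Ionescu, \'A.~Magyar, M.~Mirek and T.~Z.~Szarek, Polynomial averages and
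pointwise ergodic theorems on nilpotent groups, \emph{Invent. Math.} 231 (2023).

\bibitem{imms2}
A.~D.~Ionescu, \'A.~Magyar, M.~Mirek and T.~Z.~Szarek, Polynomial sequences in
discrete nilpotent groups of step 2, arXiv:2212.14136.

\bibitem{karatsuba}
A.~A.~Karatsuba, The mean value of the modulus of a trigonometric sum,
\emph{Izv. Akad. Nauk SSSR Ser. Mat.} 37 (1973).

\bibitem{langweil}
S.~Lang and A.~Weil, Number of points of varieties in finite fields,
\emph{Amer. J. Math.} 76 (1954).

\bibitem{larsen}
M.~Larsen and D.~Q.~N.~Nguyen, Waring's problem for unipotent algebraic groups,
\emph{Ann. Inst. Fourier} 69 (2019); arXiv:1707.07726.

\bibitem{lejeune}
M.~Lejeune, M.~Rigo and M.~Rosenfeld, On the binomial equivalence classes of
finite words, \emph{Internat. J. Algebra Comput.} 30 (2020); arXiv:2001.11732.

\bibitem{linnik}
Yu.~V.~Linnik, On Weyl's sums, \emph{Mat. Sbornik} 12 (1943).

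\bibitem{np}
A.~Nilforoushan and F.~Parvaresh, Improved upper bound on the number of distinct
$k$-decks for any $k$ and alphabet size by counting the independent parameters,
arXiv:2609.23106 (2026).

\bibitem{ppw}
S.~T.~Parsell, S.~M.~Prendiville and T.~D.~Wooley, Near-optimal mean value
estimates for multidimensional Weyl sums, \emph{Geom. Funct. Anal.} 23 (2013).

\bibitem{pisierxu}
G.~Pisier and Q.~Xu, Non-commutative $L^p$-spaces, in \emph{Handbook of the
Geometry of Banach Spaces}, Vol.~2, North-Holland, 2003.

\bibitem{reutenauer}
C.~Reutenauer, \emph{Free Lie Algebras}, Oxford University Press, 1993.

\bibitem{wooley}
T.~D.~Wooley, Vinogradov's mean value theorem via efficient congruencing,
\emph{Ann. of Math.} 175 (2012).

\bibitem{nested}
T.~D.~Wooley, Nested efficient congruencing and relatives of Vinogradov's mean
value theorem, \emph{Proc. London Math. Soc.} 118 (2019).

\end{thebibliography}
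\end{document}
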